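\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Nonmonotone pattern search with opportunistic polling\\ can need exponentially many iterations on a cube}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bound constrained pattern search method of Frau and Pilotta compares trial points with the largest of the last $M$ function values. We study its worst case, quoting the results here for their slack sequence $\eta_k=1.1^{-k}$. If $M\ge3$ and directions are polled in a suitable fixed order, the method can need $2^{\Omega(n)}$ iterations to halve the error of a linear function with positive integer coefficients, starting at a vertex of the unit cube in $\mathbb{R}^n$. If $M\le2$, all such problems take $O(n^2)$ iterations. For $M\ge3$ and the usual order $[I,-I]$ we obtain the lower bound $2^{n/\log_2^2n}$ for large $n$. On strongly convex problems with normalized constants, the worst-case number of iterations to reach accuracy $\epsilon$ is $\Theta(Mn/\epsilon)$ when $M\ge3$ and $2^{-n/8}\le\epsilon\le2^{-9}$. It is $O(n^2\log(n/\epsilon))$ without memory and $O(Mn\log(1/\epsilon))$ without bounds. The lower bounds do not cover complete polling.
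\end{abstract}
\hrulefill

\section{Introduction}

This paper concerns the number of iterations that a nonmonotone pattern search method may need to solve
\begin{equation}\label{problem}
\begin{array}{ll}
\mbox{minimize} & f(x)\\
\mbox{subject to} & x\in\Omega=\{x\in\mathbb{R}^n \,|\, l\le x\le u\},
\end{array}
\end{equation}
where $-\infty\le l<u\le\infty$ and only values of $f$ are available. Pattern search for (\ref{problem}) goes back to Lewis and Torczon \cite{LT99}. Frau and Pilotta \cite{FP18} combined it with the acceptance test of \cite{DMR08,GLL86}, which refers to the largest of the last $M$ function values. Their analysis of the resulting algorithm, \texttt{nmps}, rests on two estimates. Up to a summable slack, the largest stored value falls by a squared step length every $M$ iterations. Along a subsequence, a stationarity measure is at most a multiple of the step length.

Existing bounds suggest that memory costs little. Nonmonotone gradient-type methods keep the $O(\epsilon^{-2})$ complexity of monotone ones \cite{CST15}. They also keep linear convergence on strongly convex problems, with \cite{AB23} or without \cite{D02,ZH04} convex constraints. Monotone direct search without constraints needs $O(1/\epsilon)$ iterations on convex functions and $O(\log(1/\epsilon))$ on strongly convex ones \cite{DV16,KR14}. For nonconvex problems with bounds, monotone derivative-free methods have $O(\epsilon^{-2})$ guarantees \cite{BCLL24,GRVZ19}. The closest work is by Ding, Tran and Vicente \cite{DTV26}. They prove that unconstrained direct search with memory $M$ finds an $\epsilon$-stationary point in $O(Mn\epsilon^{-2})$ iterations, which is $M$ times the monotone bound.

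We show that with active bounds, memory can cost a factor exponential in $n$. For $\eta_k=1.1^{-k}$, the results are as follows.
\begin{itemize}
\item Consider linear functions with positive integer coefficients, started at a vertex of $[0,1]^n$. They take $O(n^2)$ iterations if $M\le2$. If $M\ge3$ and a certain fixed polling order is used, they can take $2^{\Omega(n)}$, with coefficients of $O(n)$ bits (Theorem~\ref{th:exp}).
\item For normalized strongly convex problems, $M\ge3$ and $2^{-n/8}\le\epsilon\le2^{-9}$, the worst case is $\Theta(Mn/\epsilon)$. Removing either the memory or the bounds makes the dependence on $\epsilon$ logarithmic (Corollary~\ref{cor:tight}). The hard problem is the projection of a point onto a small cube. For $M\ge4$ the unit cube also works, if we may choose among the acceptable directions.
\item For $M\ge3$ and large $n$, the usual order $[I,-I]$ can take $M2^{n/\log_2^2n}$ iterations on a linear function (Theorem~\ref{th:cons}). With the order of the first item, the averaged line search tested in \cite{FP18} is exponential too (Theorem~\ref{th:C}).
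\end{itemize}
The lower bounds apply to Algorithm~1 of \cite{FP18}, which allows any acceptable direction. The code used there for the experiments takes the best direction (complete polling), and our lower bounds do not apply to that choice.

The mechanism is the following. Moving a variable to its bound gives a decrease of first order in the step length, while the test asks only for a decrease of second order. The memory keeps the surplus available. The method can spend it on lifting two other variables off their bounds, each with about half the multiplier, and these two then do the same. The examples are in the spirit of Klee and Minty \cite{KM72}, although our cube is not deformed. The threshold between two and three has a precedent in combinatorial local search. Swaps of three jobs give exponentially long improving sequences in scheduling \cite{RSV24}, and swaps of two elements give sequences of length $O(n^2)$ for subset weight problems with weights of one sign \cite{GHKM26}. Here a single variable moves at a time, and it is the memory that produces the swaps.

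Section~2 contains definitions and an error bound. Section~3 describes the algorithm and the test problems. The main results are proved in Section~4, and Section~5 treats other polling orders and another line search. Section~6 concludes.

\subsection*{Notation}
We write $x^{(i)}$ for the components of $x$, $e^{(i)}$ for the canonical vectors, $\one$ for the vector of ones and $\|\cdot\|$ for the Euclidean norm. We set $D_\oplus=\{\pm e^{(i)}\,|\,1\le i\le n\}$ and $a_j=2^j-1$, so that $a_0=0$ and $a_j=2a_{j-1}+1$. A minimizer of (\ref{problem}) is $x^*$, and $f^*=f(x^*)$.

\section{Definitions and preliminary results}

\begin{definition}
We write $f\in\mathcal{F}(\mu,L,\gamma)$ if $f$ is $\mu$-strongly convex on $\Omega$ with $\mu>0$, its gradient is $L$-Lipschitz on $\Omega$, and $\|\nabla f(x^*)\|\le\gamma$. We put $A=2+3L$ and $\kappa=A^2/\mu$.
\end{definition}

Since $L\ge\mu$, we have $\kappa\ge24$. The number $\gamma$ bounds the Lagrange multipliers, and one can take $\gamma=0$ for unconstrained problems.

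\begin{definition}
A polling order is an ordering of $D_\oplus$. The nested order and the consecutive order are, respectively,
$$
e^{(1)},\dots,e^{(n)},-e^{(n)},\dots,-e^{(1)}
\qquad\mbox{and}\qquad
e^{(1)},\dots,e^{(n)},-e^{(1)},\dots,-e^{(n)}.
$$
\end{definition}

The stationarity measure used in \cite{FP18,KLT03} is $\chi(x)=\max\{-\nabla f(x)^T\omega \,|\, x+\omega\in\Omega,\ \|\omega\|\le1\}$. The next result is an analogue, for function values, of the relation between $\chi$ and the step length.

\begin{proposition}\label{pr:error}
Let $f\in\mathcal{F}(\mu,L,\gamma)$, $x\in\Omega$ and $\Delta>0$. Suppose that $f(x+2\Delta d)>f(x)-4\Delta^2$ for all $d\in D_\oplus$ with $x+2\Delta d\in\Omega$. Then each such $d$ satisfies
\begin{equation}\label{slope}
-\nabla f(x)^Td\le(L+2)\Delta .
\end{equation}
Moreover, every $x'\in\Omega$ with $\|x'-x\|\le\Delta$ satisfies
\begin{equation}\label{error}
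f(x')-f^*\le3\gamma\sqrt n\,\Delta+\kappa n\Delta^2 .
\end{equation}
\end{proposition}

\begin{proof}
Put $g=\nabla f(x)$, $g_*=\nabla f(x^*)$ and $h=x-x^*$. The inequality $f(x+2\Delta d)-f(x)\le2\Delta g^Td+2L\Delta^2$ gives (\ref{slope}).

Let $I=\{i \,|\, |h^{(i)}|<2\Delta\}$. For $i\notin I$, a step of length $2\Delta$ towards $x^*$ in coordinate $i$ is feasible, so $g^{(i)}h^{(i)}\le(L+2)\Delta|h^{(i)}|$. Also, $\sum_{i\in I}(g-g_*)^{(i)}h^{(i)}\le2L\sqrt n\,\Delta\|h\|$. Hence
\begin{equation}\label{gh}
g^Th\le\sum_{i\in I}g_*^{(i)}h^{(i)}+A\sqrt n\,\Delta\|h\| .
\end{equation}
Optimality of $x^*$ on a box gives $g_*^{(i)}h^{(i)}\ge0$ for every $i$. Thus $\mu\|h\|^2\le(g-g_*)^Th\le A\sqrt n\,\Delta\|h\|$, and so $\|h\|\le A\sqrt n\,\Delta/\mu$. By (\ref{gh}) again,
$$
f(x)-f^*\le g^Th-\tfrac\mu2\|h\|^2\le2\gamma\sqrt n\,\Delta+\tfrac12\kappa n\Delta^2 .
$$
Finally, since $\mu\le L\le A/3$,
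$$
f(x')-f(x)\le(\gamma+L\|h\|)\Delta+\tfrac L2\Delta^2\le\gamma\Delta+\left(\tfrac13+\tfrac1{18}\right)\kappa n\Delta^2 .
$$
Adding the last two inequalities gives (\ref{error}).
\end{proof}

\section{The algorithm \texttt{nmps} and the vertex problems}

Fix an integer $M\ge1$. Throughout, the slack sequence $\{\eta_k\}$ is positive and nonincreasing, with finite sum $\eta$. We take the initial step length to be $1$ and omit the stopping test. Given $x_k\in\Omega$, an iteration is as follows.

\begin{algorithm}[\texttt{nmps} \cite{FP18}]\normalfont\mbox{}

\noindent{\bf Step 1.} Set $R_k=\max\{f(x_{k-j}) \,|\, 0\le j\le\min\{k,M-1\}\}$.

\noindent{\bf Step 2.} Call a pair $(\Delta,d)$ with $d\in D_\oplus$ \emph{acceptable} if $x_k+\Delta d\in\Omega$ and
\begin{equation}\label{test}
f(x_k+\Delta d)\le R_k+\eta_k-\Delta^2 .
\end{equation}
Let $\Delta_k$ be the largest of $1,\frac12,\frac14,\dots$ that belongs to an acceptable pair. Choose $d_k$ with $(\Delta_k,d_k)$ acceptable and set $x_{k+1}=x_k+\Delta_kd_k$.
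\end{algorithm}

Step~2 is well defined for continuous $f$ because $\eta_k>0$. A \emph{run} is any sequence generated in this way. Under a polling order, $d_k$ is the first acceptable direction (opportunistic polling). Since $R_{k+1}\le R_k+\eta_k$, every run satisfies $R_k+\eta_k\le f(x_0)+\eta$. We denote by $N(\epsilon)$ the first $k$ with $f(x_k)-f^*\le\epsilon$.

\begin{definition}
Let $\delta\in\{1,\frac12,\frac14,\dots\}$ and let $w$ be a vector of nonnegative integers, called weights. The two vertex problems with data $(w,\delta)$ have $\Omega=[0,\delta]^n$ and the objectives
\begin{equation}\label{objectives}
f(x)=\delta\,w^Tx\qquad\mbox{and}\qquad f(x)=\|x\|^2+\delta\,(w-\one)^Tx .
\end{equation}
\end{definition}

Up to a constant, the second objective is the squared distance to a point, and it has $\mu=L=2$. Both objectives satisfy
$$
f(\delta v)=\delta^2F(v),\qquad F(v)=w^Tv,\qquad\mbox{for } v\in\{0,1\}^n .
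$$
In both cases $f^*\le0$, and $x^*=0$ if all weights are positive. At the point $\delta v$, coordinate $i$ is \emph{raised} if $v^{(i)}=1$ and \emph{low} otherwise. A \emph{flip} raises or lowers one coordinate. When $x_k=\delta v_k$, we write $F_k=F(v_k)$ and $\hat R_k=R_k/\delta^2$. If $F_k>F_0/2$, then $f^*\le0$ gives
\begin{equation}\label{half}
f(x_k)-f^*>\tfrac12\,(f(x_0)-f^*).
\end{equation}

\begin{proposition}\label{pr:flip}
In a vertex problem, suppose that $x_0,\dots,x_k$ are vertices and $F_k>0$. Then $\Delta_k=\delta$, so iteration $k$ is a flip. Every flip to a vertex $\delta v$ with $F(v)<\hat R_k$ is acceptable. If $\eta_k<\delta^2$, no other flip is acceptable.
\end{proposition}

\begin{proof}
For a flip, (\ref{test}) reads $F(v)\le\hat R_k-1+\eta_k/\delta^2$, where $F(v)$ and $\hat R_k$ are integers. This gives the last two claims. In particular, lowering a coordinate of positive weight is acceptable. No step longer than $\delta$ is feasible, so $\Delta_k=\delta$.
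\end{proof}

The same proof applies if the first trial step is $\min\{1,2\Delta_{k-1}\}$, as in the experiments of \cite{FP18}. Hence our lower bounds for vertex problems also hold with that update.

\section{Theoretical results and complexity analysis}

We begin with the basic example. For $n\ge2m$, the \emph{splitting weights} are
\begin{equation}\label{weights}
w=(\underbrace{a_m,\dots,a_m}_{n-2m+2},\,a_{m-1},a_{m-1},\,\dots,\,a_2,a_2,\,a_1,a_1).
\end{equation}
With these weights, the nested order raises a heaviest coordinate that can acceptably be raised. If there is none, it lowers a lightest raised coordinate.

\begin{proposition}\label{pr:slow}
Let $M\ge3$. Apply \texttt{nmps} with the nested order to a vertex problem with weights (\ref{weights}), from $x_0=\delta\one$. If $q$ is a positive integer and $F_0-q-a_m>0$, then
$$
F_k\ge F_0-q-a_m\qquad\mbox{for all } k\le q(M-2).
$$
\end{proposition}

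\begin{proof}
Let $V\ge a_m+2$ be an integer, and suppose that the iterates up to $x_k$ are vertices and $F_k\ge V$. Call an index $t$ \emph{high} if $F_t\ge V-1$. We claim that if $t\in[k,k+M-3]$ is high, then one of $t+1,t+2,t+3$ is high and the values in between are at least $V-1-a_m$. These values are positive, so Proposition~\ref{pr:flip} applies throughout.

There is nothing to prove if $t+1$ is high. Otherwise, iteration $t$ lowers a coordinate of some weight $a_j$, and $F_{t+1}\ge V-1-a_m$. The indices $k$ and $t$ are both in the memory at iterations $t+1$ and $t+2$. Thus
$$
\hat R_{t+1}\ge\max\{V,F_t\},\qquad \hat R_{t+2}\ge\max\{V,F_t\}.
$$

\textit{Case 1.} Suppose $F_t=V-1$. Raising the same coordinate again is acceptable. So iteration $t+1$ raises a weight of at least $a_j$, and $t+2$ is high.

\textit{Case 2.} Suppose $F_t\ge V$. Then $j\ge2$, because $t+1$ is not high. The lowered coordinate was a lightest raised one, so both coordinates of weight $a_{j-1}$ are low. Raising either is acceptable at iteration $t+1$. If that iteration raises a weight of at least $a_j$, then $t+2$ is high. If not, it raises one of these two coordinates. Raising the other would then give the value
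$$
F_t-a_j+2a_{j-1}=F_t-1<\hat R_{t+2}.
$$
So iteration $t+2$ raises a weight of at least $a_{j-1}$, and $t+3$ is high. This proves the claim.

Applying the claim repeatedly from $t=k$, we find $k'\ge k+M-2$ such that $F_{k'}\ge V-1$ and all values between $k$ and $k'$ are at least $V-1-a_m$. Using this for $V=F_0,F_0-1,\dots,F_0-q+1$ proves the proposition.
\end{proof}

The next result shows that three is exactly the memory at which linear functions on the cube become hard. Part (i) uses a potential argument like the one for 2-swaps in \cite{GHKM26}.

\begin{theorem}\label{th:exp}
Let $f(x)=w^Tx$ with positive integer weights, let $\Omega=[0,1]^n$, and let $x_0$ be a vertex.
\begin{enumerate}
\item[(i)] Let $K$ be the first index with $\eta_K<1$. Every run reaches $x^*$ within $K+n$ iterations if $M=1$, and within $K+1+n(n+1)$ iterations if $M=2$.
\item[(ii)] For $n\ge6$ there are weights smaller than $2^{n/2}$ such that, for every $M\ge3$, the run from $x_0=\one$ with the nested order satisfies (\ref{half}) for all $k\le(M-2)\,2^{\lfloor n/2\rfloor-2}$.
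\end{enumerate}
\end{theorem}

\begin{proof}
(i) Consider the iterations $k\ge K$ made before $x^*=0$ is reached. By Proposition~\ref{pr:flip}, if $M=1$ each of them lowers a coordinate. If $M=2$, a coordinate can be raised only directly after a strictly heavier one has been lowered. So from iteration $K$ or $K+1$ on, the run splits into single lowerings and such pairs. Rank the coordinates from $1$ to $n$ by increasing weight. The sum of the ranks of the raised coordinates is at most $n(n+1)/2$, and each piece reduces it.

(ii) Use (\ref{weights}) with $m=\lfloor n/2\rfloor\ge3$. Then $F_0/2-a_m\ge a_{m-1}>2^{m-2}$. Proposition~\ref{pr:slow} with $q=2^{m-2}$ gives $F_k>F_0/2$ in the stated range.
\end{proof}

We now turn to strongly convex functions, starting with upper bounds. For $t>0$ put
$$
\psi(t)=\min\left\{1,\ \frac{t^2}{36n\gamma^2},\ \frac{t}{2\kappa n}\right\},
$$
omitting the middle term if $\gamma=0$.

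\begin{theorem}\label{th:upper}
Let $f\in\mathcal{F}(\mu,L,\gamma)$, $H=f(x_0)-f^*+\eta$ and $0<\epsilon<H$. Let $K$ be the first index with $\eta_K\le\psi(\epsilon)/2$. Every run satisfies
\begin{equation}\label{upperM}
N(\epsilon)\le K+M\left(\frac{144\,n\gamma^2}{\epsilon}+5\kappa n\left\lceil\log_2\frac H\epsilon\right\rceil+4H\right).
\end{equation}
If $M=1$, every run also satisfies
\begin{equation}\label{upper1}
N(\epsilon)\le K+2H+3\kappa n^2\log_2\frac1{\psi(\epsilon)} .
\end{equation}
\end{theorem}

\begin{proof}
If $\Delta_k<1$, no step of length $2\Delta_k$ is acceptable. Since $R_k\ge f(x_k)$, Proposition~\ref{pr:error} then applies with $x=x_k$ and $\Delta=\Delta_k$. Therefore, for every $k$ and every $t>0$,
\begin{equation}\label{bigstep}
\max\{f(x_k),f(x_{k+1})\}-f^*\ge t\quad\Longrightarrow\quad\Delta_k^2\ge\psi(t).
\end{equation}

\textit{Proof of (\ref{upperM}).} Put $E_k=R_k-f^*\le H$. For $t\ge\epsilon$ and $k\ge K$, (\ref{test}) and (\ref{bigstep}) give
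$$
f(x_{k+1})-f^*\le\max\{t,\,E_k-\psi(t)/2\}.
$$
Hence $\max\{t,E_k\}$ is nonincreasing for $k\ge K$, and $E_{k+M}\le\max\{t,E_k-\psi(t)/2\}$. Passing from $E_k\le2t$ to $E_k\le t$ thus takes at most
$$
M\lceil2t/\psi(t)\rceil\le M\,(2t+72n\gamma^2/t+5\kappa n)
$$
iterations. Summing over $t=2^j\epsilon$ with $0\le j<\lceil\log_2(H/\epsilon)\rceil$ gives (\ref{upperM}).

\textit{Proof of (\ref{upper1}).} For $K\le k<N(\epsilon)$ we have $\Delta_k^2\ge\psi(\epsilon)$, and so $f(x_{k+1})\le f(x_k)-\Delta_k^2/2$. Group these indices by the value of $\delta=\min_{K\le i\le k}\Delta_i$. The group with $\delta=1$ has at most $2H$ members, and there are at most $\frac12\log_2(1/\psi(\epsilon))$ other groups. It suffices to show that each of those has at most $5\kappa n^2$ members.

Such a group is an interval $j\le k<j'$ with $\Delta_j=\delta<1$. Put $g=\nabla f(x_j)$, $y_k=x_k-x_j\in\delta\mathbb{Z}^n$ and $\rho=\max_{j\le k\le j'}\|y_k\|$. Call $d\in D_\oplus$ \emph{steep} if $-g^Td>(L+2)\delta$. There are at most $n$ steep directions. By (\ref{slope}), each of them has $x_j+2\delta d\notin\Omega$, and hence $d^Ty_k\le\delta$.

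Let $S_k$ be the set of steep $d$ such that $d^Ty_i=\delta$ for some $i\in[j,k]$. An iteration $k$ that enlarges this set adds exactly the direction $d_k$. By convexity it satisfies $f(x_{k+1})-f(x_k)\le\Delta_k(g^Td_k+L\rho)$. The left side is negative and $\Delta_k\ge\delta$, so it is also at most $\delta(g^Td_k+L\rho)$. If $b_k$ counts the other iterations among $j,\dots,k-1$, we obtain
$$
f(x_k)-f(x_j)\le\delta\sum_{d\in S_k}g^Td+nL\rho\delta-\tfrac12b_k\delta^2 .
$$
On the other hand, a steep $d\notin S_k$ has $d^Ty_k\le0$, and a coordinate with no steep direction has $|g^{(i)}|\le(L+2)\delta$. So strong convexity gives
$$
f(x_k)-f(x_j)\ge g^Ty_k+\tfrac\mu2\|y_k\|^2\ge\delta\sum_{d\in S_k}g^Td-(L+2)\sqrt n\,\rho\delta+\tfrac\mu2\|y_k\|^2 .
$$
Together these yield $\mu\|y_k\|^2+b_k\delta^2\le2An\rho\delta$ for $j\le k\le j'$. It follows that $\rho\le2An\delta/\mu$, and then that $b_{j'}\le4\kappa n^2$. The group has at most $b_{j'}+n\le5\kappa n^2$ members.
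\end{proof}

The multipliers enter (\ref{upper1}) only through $\psi$, but they produce the term $Mn\gamma^2/\epsilon$ in (\ref{upperM}). Our main result is that this term has the right order in all four parameters, once the dimension is at least a multiple of $\log(\gamma^2/\epsilon)$.

\begin{theorem}\label{th:lower}
Let $0<\epsilon\le1$ and $2^9\le\gamma^2/\epsilon\le2^{n/8}$. In each of the following cases there are a function $f\in\mathcal{F}(2,2,\gamma)$ of the form $\|x-c\|^2-\|c\|^2$, a point $x_0$ with $f(x_0)-f^*\le1+\gamma+16\epsilon$, and a run with
$$
N(\epsilon)\ge2^{-11}\,\frac{Mn\gamma^2}{\epsilon}.
$$
\begin{enumerate}
\item[(i)] $M\ge3$, the box is $[0,\delta]^n$ for a suitable $\delta$, and the run follows the nested order.
\item[(ii)] $M\ge4$, the box is $[0,1]^n$, and the run makes suitable choices among the acceptable directions.
\end{enumerate}
\end{theorem}

\begin{proof}
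Choose integer powers of two $\delta$ and $W=2^m$ such that $16\epsilon\le\gamma\sqrt n\,\delta<32\epsilon$ and $\gamma/4<W\sqrt n\,\delta\le\gamma/2$. Then
\begin{equation}\label{param}
\frac{\gamma^2}{128\epsilon}<W\le\frac{\gamma^2}{32\epsilon},\qquad 4\epsilon<nW\delta^2<16\epsilon .
\end{equation}
The hypotheses give $n\ge72$, $3\le m\le n/8$ and $\delta<1/2$. In both cases $f$ is the quadratic in (\ref{objectives}), with weights between $1$ and $2W$. Thus $x^*=0$, $f^*=0$ and $\|\nabla f(x^*)\|\le2W\sqrt n\,\delta\le\gamma$.

\medskip
\textit{Case (i).} Take the weights (\ref{weights}) and $x_0=\delta\one$, so that $f(x_0)<16\epsilon$. We have
$$
F_0-a_m\ge(n-2m)a_m\ge\tfrac34n\cdot\tfrac78W>\tfrac12nW.
$$
Proposition~\ref{pr:slow} with $q=nW/4$ gives $f(x_k)>nW\delta^2/4>\epsilon$ for $k\le(M-2)nW/4$. Since $M-2\ge M/3$, the bound follows from (\ref{param}).

\medskip
\textit{Case (ii).} Long steps are now feasible, and the algorithm must take one whenever it is acceptable. We prevent this by making all weights comparable. A coordinate of \emph{level} $j$ has weight $W+a_j$. Let $p=\lfloor n/4\rfloor$. Take $p$ coordinates of level $m$, two of each level $1,\dots,m-1$, and the rest of level $0$. Since $2(m-1)\le p-1$, at most $2p-1$ coordinates have positive level, and at least $2p+1$ have level $0$.

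At any point of $\Omega$, increasing a coordinate by $s$ increases $f$ by at least
$$
\phi(s)=s^2+\delta(W-1)s .
$$
Equality holds for a coordinate of level $0$ that starts at zero. Note that $\phi(\delta)=W\delta^2$ and $\phi(2\delta)=(2W+2)\delta^2$.

Let $y\in\{0,\delta\}^n$ have its $p$ coordinates of level $m$ and $p$ coordinates of level $0$ raised. Let $e$ be the canonical vector of a low coordinate of level $0$. We start from $x_0=y+e$. Then $f(x_0)=f(y)+\phi(1)\le16\epsilon+1+\gamma$. The pair $(1,-e)$ is acceptable, and we take $x_1=y$.

\textit{Waiting for the slack to decay.} Suppose $x_k=y$. Lowering a coordinate by $\delta$ is acceptable, so $\Delta_k\ge\delta$. If $\Delta_k\ge2\delta$, every acceptable step of that length increases a coordinate, and therefore $(\Delta_k,e)$ is acceptable too.

Whenever $(\Delta_k,e)$ is acceptable, we take it. Put $s=\Delta_k$. At the next iteration $(s,-e)$ is acceptable, because $\phi(s)\ge s^2$. A feasible trial step of length $s'>s$ would increase a coordinate. It is not acceptable, since $(s',e)$ was not acceptable at iteration $k$ and hence
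$$
R_{k+1}-f(x_{k+1})+\eta_{k+1}\le R_k-f(x_k)+\eta_k<\phi(s')+s'^2 .
$$
So $\Delta_{k+1}=s$, and we return to $x_{k+2}=y$.

By (\ref{upperM}), this alternation cannot last forever. Let $K'$ be the first index at which $x_{K'}=y$ and $(\Delta_{K'},e)$ is not acceptable. Then $\Delta_{K'}=\delta$ and
$$
R_{K'}+\eta_{K'}<f(y)+(W+1)\delta^2 .
$$
Thus every point in the memory at iteration $K'$ is $y$ or $y+\delta e$. In particular $x_{K'-1}=y+\delta e$, and it follows that $\Delta_{K'-1}=\delta$, $R_{K'}=f(x_{K'-1})$ and $\eta_{K'}<\delta^2$. We keep the run up to $x_{K'-1}$ and continue it differently from there.

\textit{The slow phase.} The continuation consists of rounds of $M'=2\lfloor M/2\rfloor$ flips. Each round starts with $2p+1$ raised coordinates. Let $V$ be the value of $F$ at its start, and let $j$ be the least positive level of a raised coordinate. The first four flips are:
\begin{center}
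lower level $j$;\quad raise level $j-1$;\quad lower level $0$;\quad raise level $j-1$.
\end{center}
The remaining flips alternately lower and raise a coordinate of level $0$. All these flips are available. If $j\ge2$, both coordinates of level $j-1$ are initially low. The counts above provide a raised coordinate of level $0$ at all times, and a low one after each lowering.

The round ends with the value $V-a_j+2a_{j-1}=V-1$, and every value that it produces lies in $[V-W-a_m,\,V-1]$. Its starting point stays in the memory throughout, so all its flips are acceptable.

It remains to check that $\Delta_k=\delta$, which we already know for $k=K'-1$. For $k\ge K'$ we have $\hat R_k\le V+1$. Indeed, the first round has $\hat R_k=V$, and in later rounds the memory reaches back no further than the start of the previous round, as $M-1\le M'$. Hence
$$
R_k-f(x_k)+\eta_k<(W+a_m+2)\delta^2<\phi(2\delta).
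$$
A feasible step of length at least $2\delta$ increases a coordinate, so it is not acceptable.

Between rounds, $F-(2p+1)W$ is the sum of the numbers $a_j$ over the levels of the raised coordinates. It starts at $pa_m$ and falls by one per round, so we can perform $pa_m$ rounds. From $x_0$ until their end, $f(x_k)\ge2pW\delta^2\ge nW\delta^2/4>\epsilon$. Therefore
$$
N(\epsilon)\ge M'pa_m\ge\frac{3M}4\cdot\frac n5\cdot\frac{7W}8 ,
$$
and (\ref{param}) completes the proof.
\end{proof}

Call a problem \emph{normalized} if $f\in\mathcal{F}(2,2,1)$ and $f(x_0)-f^*\le3$, on any box.

\begin{corollary}\label{cor:tight}
Let $\eta_k=1.1^{-k}$ and $2^{-n/8}\le\epsilon\le2^{-9}$. The largest value of $N(\epsilon)$ over all normalized problems and all runs is
$$
\Theta(Mn/\epsilon)\ \mbox{ if } M\ge3,\qquad O(n^2\log(n/\epsilon))\ \mbox{ if } M=1 .
$$
Over normalized problems with $\nabla f(x^*)=0$, it is $O(Mn\log(1/\epsilon))$ for every $M$. The implied constants are absolute.
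\end{corollary}

\begin{proof}
In Theorem~\ref{th:upper} we have $\kappa=32$, $H\le14$ and $K=O(\log(n/\epsilon))$. Apply it with $\gamma=1$ or $\gamma=0$, and apply Theorem~\ref{th:lower} with $\gamma=1$.
\end{proof}

For instance, in dimension $n=\lceil8\log_2(1/\epsilon)\rceil$ the monotone method needs $O(\log^3(1/\epsilon))$ iterations, while memory three can need more than $1/\epsilon$ up to a constant factor.

Case (i) with $\gamma=1$ also shows that the two estimates of \cite{FP18} are simultaneously sharp up to constants. There $\|\nabla f\|\le1$ on all of $\Omega$ and $\|x_k\|\le1$. So for all $k\le q(M-2)$,
$$
\chi(x_k)\ge\nabla f(x_k)^Tx_k\ge f(x_k)-f^*>\tfrac1{16}\sqrt n\,\Delta_k ,
$$
whereas the upper bound stated in \cite{FP18} is $\sqrt n(L+\gamma)\Delta_k=3\sqrt n\,\Delta_k$. Over the same iterations $f$ falls by at most $2q\delta^2$. On average, this is at most $6\Delta_k^2$ per $M$ iterations.

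\section{Other polling orders and line search strategies}

The nested order was chosen to suit the splitting weights. We now show that superpolynomial runs do not depend on this choice, nor on the use of a maximum in Step~1.

\subsection{The consecutive order and general orders}

\begin{theorem}\label{th:cons}
For every sufficiently large $n$ there are weights smaller than $2^n$ with the following property. For every $M\ge3$ and either vertex problem, the run from $x_0=\delta\one$ with the consecutive order satisfies (\ref{half}) for all $k\le M\,2^{n/\log_2^2n}$.
\end{theorem}

\begin{proof}
Give coordinate $1$ the weight $0$. The other coordinates, called \emph{items}, receive the weights $1,2,4,\dots,2^{n-2}$ in an order to be chosen, with the heaviest last. Each item outweighs all lighter items together. We only consider the run while the last item is raised. During that time $F_k\ge2^{n-2}>F_0/2$, so (\ref{half}) holds and Proposition~\ref{pr:flip} applies.

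\textit{Rounds.} While $\eta_k\ge\delta^2$, the algorithm only flips coordinate $1$. When this ends, all items are raised and $F_k=\hat R_k$. From then on, a flip is acceptable exactly when the new value is smaller than $\hat R_k$.

Suppose that $F_k=\hat R_k=V$. Iteration $k$ lowers the first raised item, say $i$. In the next $M-1$ iterations the reference value stays at $V$ and the current value is below $V$. Flipping coordinate $1$ is then acceptable, so no item is lowered. Raising a low item is acceptable exactly when it is lighter than $i$. Each of these iterations therefore does the first of the following that is possible:
\begin{center}
raise coordinate $1$;\quad raise the first low item lighter than $i$;\quad lower coordinate $1$.
\end{center}
None of these decreases $F$, so $F_{k+M}=\hat R_{k+M}<V$. The run thus splits into \emph{rounds} of $M$ iterations.

Call a round \emph{exhaustive} if it ends with all items lighter than $i$ raised. A round that is not exhaustive never lowers coordinate $1$, and ends with it raised. Since $M-1\ge2$, the rounds obey two rules.
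\begin{enumerate}
\item[(R1)] A round lowers the first raised item $i$. It then raises an initial segment of the list of low items lighter than $i$.
\item[(R2)] A round that is not exhaustive raises at least one item. It raises at least two if the preceding round was not exhaustive either.
\end{enumerate}
The rest of the proof uses only these rules, so the construction is independent of $M$.

\textit{Patterns.} A \emph{pattern} is a list of items ranked by weight. Suppose that it occurs as a block of consecutive items, and that all earlier items are heavier than those of the block. Suppose also that, at the start of some round, the earlier items are low and the raised items of the block form a nonempty initial segment of it.

By (R1), as long as the block contains a raised item, each round lowers an item of the block and raises no earlier item. This \emph{active period} is finite because each round reduces $F$. We say that the pattern \emph{lasts} $T$ if, in every such situation and for all rounds obeying (R1) and (R2), the active period has at least $T$ rounds. A single item lasts $1$. A pair with the heavier item first lasts $2$.

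\textit{Composition.} Let $P$ last $T$ and let $P'$ last $T'$, where $T\ge|P'|+1$. Form the pattern $P\,P'\,b$, in which the new item $b$ is heavier than all of $P'$ and lighter than all of $P$. We claim that it lasts $T+2T'+1$.

First, $P$ is active for some number $\tau\ge T$ of rounds. We show that all of $P'b$ is raised when this period ends. This is clear if one of its rounds is exhaustive. Otherwise, by (R2), these rounds make at least $2\tau-1$ raisings. At most $\tau-1$ of them are in $P$, since $P$ undergoes $\tau$ lowerings, starts with a raised item and ends with none. So at least $\tau\ge|P'|+1$ raisings concern later items. No later item is lowered during this period, and by (R1) an item beyond $b$ is raised only after all of $P'b$. Hence all of $P'b$ ends up raised.

Next, $P'$ is active for at least $T'$ rounds. The following round lowers $b$ and raises a nonempty initial segment of $P'$. Then $P'$ is active for at least $T'$ further rounds. This proves the claim.

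\textit{Growth.} Let $T(s)$ be the largest $T$ such that some pattern with at most $s$ items lasts $T$. Composing the pair with a single item gives a pattern of $4$ items that lasts $5$. Composing repeatedly with $P=P'$ gives $T(5\cdot2^j-1)\ge5\cdot3^j$. Since $\log_23>3/2$, we have $T(s)\ge s^{3/2}$ for large $s$.

If instead we start from a single item and compose repeatedly with one fixed $P$, we obtain
\begin{equation}\label{boot}
T(p)\ge s\quad\Longrightarrow\quad T(s)\ge2^{\lfloor(s-1)/(p+1)\rfloor}.
\end{equation}
We apply (\ref{boot}) three times, for large $s$, each time using the preceding bound to verify that $T(p)\ge s$:
$$
\begin{array}{lcl}
p=\lceil s^{2/3}\rceil & \mbox{gives} & \log_2T(s)\ge s^{1/3}/2,\\[1mm]
p=\lceil8\log_2^3s\rceil & \mbox{gives} & \log_2T(s)\ge s^{2/3},\\[1mm]
p=\lceil\log_2^{3/2}s\rceil & \mbox{gives} & \log_2T(s)\ge s/(2\log_2^{3/2}s).
\end{array}
$$
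Hence $T(n-2)\ge2^{n/\log_2^2n}$ for large $n$. Place a pattern attaining $T(n-2)$ directly after coordinate $1$, followed by the remaining items. The last item stays raised during the active period of this pattern, which takes at least $M\,T(n-2)$ iterations.
\end{proof}

The rounds in this proof start at points with different values. So storing visited points, as in \cite{FP18}, still leaves at least $2^{n/\log_2^2n}$ function evaluations.

Define the \emph{overlap} of a polling order as the largest number of coordinates whose two directions lie on opposite sides of a single cut of the list. The nested and consecutive orders have overlap $n$. The order $e^{(1)},-e^{(1)},e^{(2)},-e^{(2)},\dots$ has overlap $1$.

\begin{corollary}
For every polling order with sufficiently large overlap $\nu$, there are a linear function on $[0,1]^n$ and a starting vertex such that, for every $M\ge3$, (\ref{half}) holds for all $k\le M\,2^{\sqrt\nu/\log_2^2\nu}$.
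\end{corollary}

\begin{proof}
After reflections $x^{(i)}\mapsto1-x^{(i)}$, there are $\nu$ coordinates with $e^{(i)}$ before the cut and $-e^{(i)}$ after it. By the Erd\H{o}s--Szekeres theorem \cite{ES35}, every sequence of $\nu$ distinct numbers has a monotone subsequence of length at least $\sqrt\nu$. So the order induced on some $\lceil\sqrt\nu\,\rceil$ of these coordinates is nested or consecutive. Put the linear example of Theorem~\ref{th:exp}(ii) or Theorem~\ref{th:cons} on them. Start all other coordinates at $0$, with weights larger than $f(x_0)+\eta$. Since $R_k+\eta_k\le f(x_0)+\eta$, these are never raised, and the run coincides with that of the example.
\end{proof}

\subsection{The averaged line search}

The variant that performs best at high accuracy in the experiments of \cite{FP18} is the $C$-line search, based on the rule of Zhang and Hager \cite{ZH04}. It replaces $R_k$ in (\ref{test}) by $C_k$, where $Q_0=1$, $C_0=f(x_0)$ and
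$$
Q_{k+1}=r_kQ_k+1,\qquad C_{k+1}=\frac{r_kQ_k(C_k+\eta_k)+f(x_{k+1})}{Q_{k+1}} .
$$

\begin{theorem}\label{th:C}
Suppose that $0<r\le r_k\le1$ for all $k$, and let $n\ge3$. There is a linear function on $[0,1]^n$ for which the $C$-line search with the nested order, started at $\one$, satisfies (\ref{half}) for all $k\le2^{\lfloor(n-1)/2\rfloor}$.
\end{theorem}

\begin{proof}
Put $\beta=r/(1+r)$ and $G_k=C_k-f(x_k)$. We have $G_0=0$ and
$$
G_{k+1}=\frac{r_kQ_k}{Q_{k+1}}\,\bigl(C_k+\eta_k-f(x_{k+1})\bigr).
$$
The first factor is at least $\beta$, and the second is positive by the acceptance test. Hence
\begin{equation}\label{gap}
G_k\ge0,\qquad G_{k+1}\ge\beta\,\bigl(G_k+f(x_k)-f(x_{k+1})\bigr).
\end{equation}

Let $B=\lceil3/\beta^2\rceil\ge12$ and $m=\lfloor(n-1)/2\rfloor$. A coordinate of level $j$ has weight $B^j$. Coordinate $1$ has level $m+1$. It is followed by two or three coordinates of level $m$, and then by two of each level $m-1,\dots,1$. Coordinate $1$ outweighs all the others together, so (\ref{half}) holds while it is raised. Since $G_k\ge0$, lowering any raised coordinate is acceptable. So each iteration until $x^*$ is reached is a flip, and coordinate $1$ is lowered only when all the others are low.

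Suppose that iteration $t$ lowers a coordinate of level $j$, with $2\le j\le m$. Both coordinates of level $j-1$ are then low. By (\ref{gap}), $G_{t+1}\ge\beta B^j\ge B^{j-1}+1$, so iteration $t+1$ raises a level of at least $j-1$. If that level is exactly $j-1$, then
$$
G_{t+2}\ge\beta(\beta B^j-B^{j-1})\ge2B^{j-1}\ge B^{j-1}+1 ,
$$
and iteration $t+2$ also raises a level of at least $j-1$.

Let $\Phi$ be the sum of $a_j$ over the levels of the raised coordinates other than the first. Until coordinate $1$ is lowered, the run splits into pieces of three kinds: one raising, one lowering of level $1$, or one lowering followed by the one or two raisings just described. Each piece reduces $\Phi$ by at most $1$. Initially $\Phi\ge2a_m\ge2^m$, and coordinate $1$ is lowered only when $\Phi=0$. So it stays raised for at least $2^m$ iterations.
\end{proof}

For the value $r_k=0.85$ used in \cite{FP18}, the proof gives $B=15$.

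\section{Conclusions}

In the worst case, memory and active bounds together slow down \texttt{nmps} exponentially, although neither does so alone on the normalized problems of Corollary~\ref{cor:tight}. For $M\ge3$ and dimension at least $8\log_2(1/\epsilon)$, the worst case on those problems is of order $Mn/\epsilon$. In this range, strong convexity gives no better dependence on $\epsilon$ than the one known for merely convex unconstrained problems.

The choice of direction is essential. Complete polling solves each of our linear vertex problems in at most $n$ iterations, because it always lowers a heaviest raised coordinate. This gives a reason for the complete polling used in the code of \cite{FP18}, a feature that its algorithm does not require.

Two questions remain. We do not know whether the consecutive order admits runs of length $2^{\Omega(n)}$ on the cube. We also do not know whether the bound of Theorem~\ref{th:lower}(ii) can be attained with a fixed polling order.

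\end{document}
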